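# A Short Proof of Gibson's Theorem on Exact Classification with Two-Layer Neural Nets

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of a theorem of Gibson: a bounded union of polygons, no three of whose bounding lines are concurrent, is the decision region of a two-layer threshold network exactly when none of those lines is inconsistent. One explicit sum of threshold units is shown to classify correctly near every point, provided the output threshold may depend on the point. Averaging these thresholds then gives a single network. The only external result used is the Stone–Weierstrass theorem.

## 1. INTRODUCTION

We are concerned with networks having one hidden layer of McCulloch–Pitts units and one output unit. Put $f(s)=1$ for $s\geqslant 0$ and $f(s)=0$ for $s<0$, and let $F_n$ be the vector space of finite sums

$$G(\mathbf x)=\sum_i a_i f(\mathbf w_i\cdot\mathbf x+q_i),\qquad \mathbf w_i\in\mathbb R^n,\quad a_i,q_i\in\mathbb R.$$

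This space contains the constants, and each of its members takes finitely many values. A set $S\subset\mathbb R^n$ is *realisable* if some $G\in F_n$ is positive almost everywhere on $S$ and negative almost everywhere off $S$. Equivalently, the output of some two-layer network agrees almost everywhere with the indicator function of $S$.

The approximation properties of such networks are well known [1, 2]. Exact realisation was studied in [3–5], and Gibson [6, Theorem 4] characterised the bounded realisable subsets of the plane whose bounding lines have no triple point. Brightwell, Kenyon and Paugam-Moisy [7] went on to study multiple points and the behaviour at infinity, where further obstructions arise. The only earlier proof of Gibson's theorem known to us is the original one.

Our contribution is a simpler proof of that theorem. Much of the construction in [6] serves to make one output threshold work along the whole boundary of $S$. We show that the threshold may be allowed to vary from point to point. What remains is a check on monotone Boolean functions of two variables. Section 2 gives the proof, and Section 3 sets out which ideas come from [6] and which of its steps are no longer needed.

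## 2. REALISING BOUNDED SUBSETS OF $\mathbb R^2$

As in [6], sets of measure zero are ignored. In particular, "$S=T$ near $\mathbf z$" means that $S$ and $T$ agree almost everywhere on some open ball centred at $\mathbf z$.

**Definition 1.** Let $S\subset\mathbb R^2$ be a finite union of bounded polyhedral sets. A line is *essential* if it contains a segment, of positive length, of the boundary of $S$. The *cells* are the components of the complement of the essential lines.

The essential lines cover all but finitely many boundary points. Hence each cell lies, up to a finite set, either inside or outside $S$. A *crossing* of an essential line $H$ is a passage between two cells whose closures share a segment of $H$.

**Definition 2.** An essential line is *inconsistent* if it has two crossings in the same direction, of which one enters $S$ and the other leaves $S$.

The following obstruction is folklore, and we include the usual argument.

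**LEMMA 3** (cf. [3, 6]). *If $S$ has an inconsistent line, then $S$ is not realisable.*

*Proof.* Suppose that $G$ realises $S$, and let $H$ be an essential line. Near all but finitely many points of $H$, the only nonconstant terms of $G$ are those whose line is $H$ itself. The jump of $G$ across $H$ in a given direction is therefore the same at all these points. A crossing that enters $S$ makes this jump positive, and one that leaves $S$ makes it negative, so the two cannot both occur. ∎

**THEOREM 4** (Gibson [6]). *Suppose that $S$ is a finite union of bounded polyhedral sets in $\mathbb R^2$, and that no point lies on three essential lines. Then $S$ is realisable precisely when it has no inconsistent line.*

The proof uses two auxiliary results. The first is a standard approximation fact, given with its standard proof.

**LEMMA 5** (cf. [1, 8]). *Every continuous real function on a compact set $C\subset\mathbb R^n$ is a uniform limit on $C$ of members of $F_n$.*

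*Proof.* The Stone–Weierstrass theorem states that an algebra of continuous real functions on $C$ is uniformly dense if it contains the constants and separates points. The span of the functions $e^{\mathbf w\cdot\mathbf x}$ is such an algebra, so it suffices to approximate each $e^{\mathbf w\cdot\mathbf x}$. To do so, approximate $e^s$ uniformly by a step function $\sum_j a_jf(s-s_j)$ on the bounded range of $s=\mathbf w\cdot\mathbf x$. ∎

**PROPOSITION 6.** *Let $S\subset\mathbb R^n$ be bounded and let $g\in F_n$ be integer-valued. Suppose that for each $\mathbf z\in\mathbb R^n$ there is an integer $k$ such that $S=\{g\geqslant k\}$ near $\mathbf z$. Then $S$ is realisable.*

*Proof.* Take a cube $C=[-R,R]^n$ whose interior contains $S$. Cover $C$ by finitely many open balls $U_j$ on which $S$ agrees almost everywhere with $\{g\geqslant k_j\}$, where $k_j$ is an integer. Let $d_j(\mathbf x)$ be the distance from $\mathbf x$ to the complement of $U_j$, and define a continuous function on $C$ by

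$$t=\frac{\sum_j (k_j-\frac12)\,d_j}{\sum_j d_j}.$$

The value $t(\mathbf x)$ is a weighted mean of those numbers $k_j-\frac12$ for which $\mathbf x\in U_j$. Hence, almost everywhere, $g-t\geqslant\frac12$ on $S$ and $g-t\leqslant-\frac12$ on $C\setminus S$.

By Lemma 5, choose $h\in F_n$ with $|h-t|<\frac12$ on $C$. Then $g-h$ has the required sign almost everywhere on $C$. For $M>\max|g-h|$, the function

$$G=g-h-M\sum_{i=1}^n\bigl(f(x_i-R)+f(-x_i-R)\bigr)$$

realises $S$, because the last sum is nonnegative, vanishes on $S$, and is at least 1 outside $C$. ∎

*Proof of Theorem 4.* Necessity is Lemma 3. Suppose that no line is inconsistent. We can then write the essential lines as $H_i=\{\ell_i=0\}$, with $\ell_i$ affine, in such a way that no crossing of $H_i$ from $\ell_i<0$ to $\ell_i>0$ leaves $S$. Put

$$y_i=f(\ell_i),\qquad v=\sum_i y_i .$$

A small disc about a point $\mathbf z$ meets only the essential lines through $\mathbf z$, of which there are at most two. They cut the disc into one, two or four sectors, one for each combination of values of their $y_i$. All other $y_i$ are constant on the disc. Membership of $S$ near $\mathbf z$ is therefore a Boolean function of at most two of the $y_i$, and by our choice of signs this function is nondecreasing.

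Such a function depends only on the sum of its arguments, unless it has two arguments and takes different values at $(1,0)$ and $(0,1)$. In that event monotonicity forces it to equal one of its arguments. So there are two cases:

(a) $S=\{v\geqslant k\}$ near $\mathbf z$, for some integer $k$;

(b) $\mathbf z$ is the intersection of two lines $H_i$ and $H_j$, and $S=\{y_i=1\}$ near $\mathbf z$.

Let $Z$ be the finite set of points of type (b). For $\mathbf z\in Z$, with $i,j$ as in (b), the equations $\ell_i=c\ell_j$ with $c>0$ define infinitely many lines through $\mathbf z$. Choose one containing no other point of $Z$, and put $u_{\mathbf z}=f(\ell_i-c\ell_j)$. Since $c>0$,

$$u_{\mathbf z}=y_i\quad\text{wherever}\quad y_i\neq y_j. \tag{2.1}$$

Now let $N=|Z|+1$ and

$$g=Nv+\sum_{\mathbf z\in Z}u_{\mathbf z}. \tag{2.2}$$

We check that this integer-valued member of $F_2$ satisfies the hypothesis of Proposition 6.

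Let $\mathbf z$ be of type (a). The sum in (2.2) lies between $0$ and $N-1$, so $S=\{v\geqslant k\}=\{g\geqslant Nk\}$ near $\mathbf z$.

Let $\mathbf z$ be of type (b). The only units in (2.2) whose lines pass through $\mathbf z$ are $y_i$, $y_j$ and $u_{\mathbf z}$. Thus $g=K+N(y_i+y_j)+u_{\mathbf z}$ near $\mathbf z$, for some integer $K$, and (2.1) gives the following values.

| $(y_i,y_j)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $g-K$ | $\leqslant 1$ | $N$ | $N+1$ | $\geqslant 2N$ |

Hence $S=\{y_i=1\}=\{g\geqslant K+N+1\}$ near $\mathbf z$.

By Proposition 6, $S$ is realisable. ∎

*Remark.* A version of the theorem in which no point at all is misclassified is asserted without proof in [6, Section 3]. When $S$ is a finite union of closed convex polygons with nonempty interiors, the network above already has this property.

To see this, note that $S$ is then the union of the closures of the cells inside it. Let $\mathbf x$ lie in the small disc about $\mathbf z$. Because $f(0)=1$, the values $y_i(\mathbf x)$ form the coordinatewise largest of the combinations belonging to sectors whose closures contain $\mathbf x$. By monotonicity, $\mathbf x\in S$ exactly when the sector with this combination lies in $S$. So (a) and (b) hold with no exceptional points. The same is true of (2.1), and no later step introduces any.

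The next example shows that extra lines through points of type (b) cannot be avoided in general, whatever the construction.

**EXAMPLE 7.** Let $S$ be the union of the rectangle $[1,3]\times[2,4]$ and its images under repeated quarter turns about the origin. Then $S$ is realisable, but every network realising it uses a nonessential line through one of the points $(\pm2,\pm2)$.

*Proof.* The sixteen sides lie on sixteen distinct horizontal and vertical lines, so $S$ is realisable by Theorem 4. Suppose that $G$ realises $S$ and uses no line of the stated kind. Let $a_0,a_1,a_2,a_3$ be its jumps, directed away from the origin, across $x_1=2$, $x_2=2$, $x_1=-2$ and $x_2=-2$ respectively.

Near $(2,2)$ we have $S=\{x_2\geqslant2\}$. If $b$ is the value of $G$ on the lower left sector there, then $b+a_0<0<b+a_1$. Repeating this at the other three points gives $a_0<a_1<a_2<a_3<a_0$, which is impossible. ∎

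## 3. DISCUSSION

Three ingredients of our proof come from Gibson [6]. They are the equally weighted sum of consistently oriented half-planes, the use of lightly weighted extra lines through finitely many points, and the correction of a network by an approximation to a continuous function. The last appears in [6, Proposition 5], which extends a result of [5]. Partitions of unity are classical. The new step is to apply one to the *output threshold*, so that the single explicit function (2.2) suffices.

In [6], each essential line is paired with a nearby parallel line. The resulting cells are divided into three classes, and certain cells in two of the classes must be shown to stay away from the boundary. The remaining class forms an auxiliary compact set, on which a second realisation problem is solved with the help of an interpolation lemma. A reduction to a neighbourhood of the boundary is applied twice, once in the auxiliary set and once in the original domain.

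The present proof needs no parallel lines, cell classes, distance estimates, auxiliary problem or interpolation lemma, and it approximates only once. That approximation is proved in Lemma 5 and involves none of the geometry of $S$.

Proposition 6 requires the same function $g$ at every point; only the threshold may vary. It is therefore compatible with the "critical cycles" of [7], which show that local realisability need not imply global realisability when multiple points are present. The cyclic inequalities in Example 7 follow the idea of that obstruction.

The intersection condition was used only to obtain the alternatives (a) and (b) and to identify the units that vary near a point of type (b). Since (a) holds trivially away from the boundary of $S$, it is enough to assume that no *boundary* point lies on three essential lines. As with the original proof, we obtain no bound on the size of the network in terms of the number of essential lines alone, and the remark following the proof in [6] explains why no such bound exists.
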